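# Entry Barriers in Content Markets with Learning Creators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Creators on a content platform have different costs, are judged through noisy feedback, and learn as they go. We ask what an entry fee can achieve under these conditions. If no fee is at risk and the noise has bounded likelihood ratios, every reward mechanism has, for some costs, an equilibrium with zero quality. If fees are recycled into the reward pool, one mechanism secures 7/8 of first-best quality from any no-regret learners, knowing only an upper bound on their costs. This follows from a revelation principle. The guarantees attainable over all outcomes with no total regret are exactly those compatible with the budget and the law of supply, and round-robin contests funded by entry fees attain all of them. No such guarantee exceeds 100/109 of the first best. For identical creators who are only ranked, linearly decreasing prizes are the only ones whose structural entry barrier survives learning. With convex costs they are optimal even against mechanisms that charge fees.

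## 1 Introduction

Content platforms divide a limited reward among creators who can submit poor work almost for free. Zhu, Xie and Cheung (2025) asked whether entry barriers can protect quality. They found a *structural* barrier: at Nash equilibrium, incumbents leave no profit for a newcomer. They also proposed a *strategic* barrier, an entry fee that is returned to the reward pool. Their rank-order results assume identical creators, exactly observed quality and equilibrium play, and they pose the removal of each assumption as an open problem.

We remove the three assumptions together and optimise over general mechanisms. The main result, Theorem 5, says that a platform facing learners is constrained by its budget and by one inequality, the law of supply. Every mechanism has learning outcomes that obey this law. Conversely, every rule that obeys it can be enforced by letting each pair of entrants play for part of their fees. Theorem 6 gives such a rule that delivers 7/8 of first-best quality for arbitrary heterogeneous costs, with no large-market assumption, and an upper bound of 100/109. Proposition 4 shows that without a fee the guarantee is zero.

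The positive results hold for all no-regret play. The converse results concern play with no *total* regret. For anonymous mechanisms and identical creators, the two notions give the same quality distributions.

Learning also changes the advice for rank-order contests. Paying everyone but the last creator is optimal at Nash equilibrium for convex costs, yet $n$ learners may spend only about $1/(2n^2)$ of the budget under it. Linear prizes are optimal instead (Theorems 1 and 3).

Section 2 gives the model. Sections 3 and 4 treat the two kinds of barrier. Proofs are in the appendix.

**Related work.** Equilibrium prize design runs from Glazer and Hassin (1988) to Fang, Noe and Strack (2020) and Golrezaei, Hajiaghayi and Shin (2026). Lazear and Rosen (1981) study noisy tournaments, and Liu et al. (2018) study negative prizes, both with a designer who knows the costs or their distribution. Yao et al. (2023) bound the welfare of top-$K$ recommendation with learning creators. Feldman, Lucier and Nisan (2016) and Zhang (2026) compute worst coarse equilibria of first-price auctions. Banerjee, Chen and Sun (2025) characterise implementation in correlated equilibrium, which asks more of learners than we do.

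Buying from sellers with unknown costs under a budget is the problem of Singer (2010); Anagnostides et al. (2026) study a related compensation problem. Anari, Goel and Nikzad (2014) show that $1-1/e$ is the best ratio for truthful mechanisms in large markets. Our 7/8 rule borrows their device of a scaled allocation curve. It can pass their bound because it relies on learning and puts a fee at risk.

The outcomes with no total regret are a version of the average coarse correlated equilibria of Nadav and Roughgarden (2010). The cancellation that makes round robins robust is that of zero-sum polymatrix games (Cai et al., 2016). Agents set each other's prices in Varian (1994). The proof of Theorem 5 adapts ideas on monotone operators from Minty (1962), Krauss (1985), and Martínez-Legaz and Svaiter (2008).

## 2 Model

There are $n\ge3$ risk-neutral creators and a set $Q\subseteq[0,1]$ of qualities containing $0$ and $1$. Creator $i$ has cost $c_i:Q\to\mathbb R$ with $c_i(0)=0$. Negative costs occur only inside proofs.

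Each creator either stays out, which counts as quality $0$ and pays $0$, or enters with a quality $q_i$ and a message. The platform sees who entered, their messages, and independent signals $s_i\sim P(\cdot\mid q_i)$. A *mechanism* maps these observations to net rewards $r_i$, with $\sum_i r_i\le1$ always. It is fixed over time and does not know the costs. Utility is $u_i=r_i-c_i(q_i)$. The mechanism is *anonymous* if permuting the creators' entry decisions, messages and signals permutes their rewards.

**Entry fees.** A mechanism has *entry fee* $\xi$ if $r_i\ge-\xi$ always. It can be run by charging each entrant $\xi$ and paying her $r_i+\xi\ge0$ from the budget and the fees. The reallocation mechanisms of Zhu et al. always refund the fee, so they have $\xi=0$ in this sense.

**Learning outcomes.** An *outcome* $\mu$ is a distribution over action profiles, such as the play in a uniformly random round. Define
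$$\mathrm{reg}_i(\mu)=\sup_{a}\mathbb E_\mu u_i(a,a_{-i})-\mathbb E_\mu u_i,\qquad \mathrm{Reg}_c(\mu)=\sum_i\mathrm{reg}_i(\mu).$$
The outcome is an $\varepsilon$-*coarse correlated equilibrium* ($\varepsilon$-CCE) if every $\mathrm{reg}_i\le\varepsilon$, and a CCE if this holds with $\varepsilon=0$. No-regret learning produces $\varepsilon$-CCEs with $\varepsilon\to0$. Every Nash equilibrium (NE) is a CCE.

**The ranking setting** (Sections 3 and 4.1) follows Zhu et al. Here $Q=[0,1]$ and $s_i=q_i$. All creators share a continuous, strictly increasing cost $c$ with $c(1)\ge1$. We call $c(q_i)$ the *spending* of creator $i$. A *rank-order* (RO) mechanism pays $\alpha_k$ to the entrant ranked $k$, with ties broken at random. Its prizes satisfy $\alpha_1\ge\dots\ge\alpha_n=0$ and $\sum_k\alpha_k=1$. The *linear prizes* are
$$\alpha_k=\frac{2(n-k)}{n(n-1)}.$$

**The general setting** (Section 4.2) allows arbitrary costs. Qualities and signals come from finite sets. Message sets are compact metric spaces, and rewards are continuous in messages.

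We make the standard assumption that the distributions $P(\cdot\mid q)$, $q\in Q$, are linearly independent. There is then a linear map $g\mapsto\hat g$ and a constant $\kappa$ with
$$\mathbb E[\hat g(s)\mid q]=g(q),\qquad \|\hat g\|_\infty\le\kappa\|g\|_\infty .$$
For example, show each item to at least $|Q|-1$ users, each of whom engages independently with probability $\theta+(1-\theta)q$, where $0<\theta<1$.

## 3 Structural Barriers

Consider an outsider with cost $c$ who would receive $\alpha_k$ at rank $k$, with $\alpha_{n+1}=0$. An outcome *has a structural barrier* if no quality gives her positive expected profit against it.

For $k=0,\dots,n$ put
$$\psi_k=\frac{k\alpha_k+(n-k)\alpha_{k+1}}n,$$
so that $\psi_0=\alpha_1$ and $\psi_n=0$. Let $\phi$ be the greatest convex function on $[0,1]$ with $\phi(k/n)\le\psi_k$ for all $k$. Let $u^*\ge0$ be the unique solution of
$$\int_0^1\max\{\phi(t),u^*\}\,dt=\frac1n .$$
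Throughout, $U$ is uniform on $[0,1]$.

**Theorem 1 (Structural barrier under learning).** *Fix an RO mechanism.*

1. *In every CCE, the spending of a uniformly random creator first-order stochastically dominates $(\phi(U)-u^*)^+$. Some CCE has exactly this spending distribution and gives every creator utility $u^*$.*
2. *Every CCE has a structural barrier if and only if the prizes are linear.*

**Example: final elimination.** Let $\alpha_1=\dots=\alpha_{n-1}=1/(n-1)$. For convex costs these prizes maximise mean quality at the symmetric NE, where the whole budget is spent (Zhu et al., 2025). Here $\phi(t)=(1-t)/(n-1)$ and $u^*=\sqrt{1-2/n}\,/(n-1)$. Total spending in the worst CCE is therefore
$$1-nu^*=1-\sqrt{1-(n-1)^{-2}}\sim\frac1{2n^2}.$$

A standard algorithm also stays far from this NE for a long time.

**Proposition 2.** *In an RO mechanism, let every creator enter and run full-information multiplicative weights on a finite set of qualities. Each may use any fixed learning rate and initial distribution, and they sample independently. If $m_t$ is the expected total spending in round $t$, then*
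$$\frac1T\sum_{t\le T}m_t\le m_1+(n\alpha_1-1)\ln T .$$

Under final elimination, $n\alpha_1-1=1/(n-1)$. A market that starts near zero quality thus needs $e^{\Omega(n)}$ rounds before average spending reaches half the budget.

## 4 Strategic Barriers

### 4.1 Strategic Barriers under Ranking Mechanisms

A *ranking mechanism* is an anonymous mechanism with finitely many messages and two further properties. Rewards depend on qualities only through their weak order, and raising one's quality never lowers one's reward. This allows any entry fee, prizes that depend on turnout, and menus of tiers with different fees.

The *guarantee* of such a mechanism is the limit, as $\varepsilon\downarrow0$, of the infimum of expected mean quality over its $\varepsilon$-CCEs.

**Theorem 3.** *For every convex $c$, the guarantee of every ranking mechanism is at most*
$$\int_0^1c^{-1}(2t/n)\,dt,$$
*and linear prizes attain this value. It is at least $3/4$ of the first-best mean quality $c^{-1}(1/n)$, and the constant $3/4$ is tight.*

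So fees add nothing to this guarantee when identical creators are ranked without error. With noise they become indispensable.

### 4.2 Strategic Barriers under General Mechanisms

**Proposition 4 (Collapse without a fee).** *Suppose $P(s\mid q)\le(1+\Lambda q)P(s\mid0)$ for all $s,q$, where $\Lambda\ge1$. For every mechanism with entry fee $\xi$ there are linear costs $c_i(q)=\gamma_iq$, with*
$$0\le\gamma_i\le\Lambda(1+\xi)\quad\text{and}\quad\sum_i\gamma_i\le\Lambda(1+n\xi),$$
*for which some NE has all qualities equal to zero.*

The engagement signals of Section 2 satisfy the hypothesis for some $\Lambda$. When $\xi=0$, the budget in this collapsed market would pay for expected total quality $n/\Lambda$.

We now determine what fees can achieve. A *supply* is a list $F=(F_1,\dots,F_n)$ of quality distributions. Write $\Delta$ for the set of supplies, $F^\mu$ for the supply of an outcome, and
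$$\langle F,c\rangle=\sum_i\sum_qF_i(q)c_i(q).$$
For a mechanism $M$, let
$$\mathcal L_M(c)=\{F^\mu:\mathrm{Reg}_c(\mu)\le0\}.$$
This set contains the supply of every CCE.

**Definition (Admissible rule).** A rule $c\mapsto F_c$ is *admissible* if, for all $c,c'$ in its domain,
$$\langle F_c,c\rangle\le1\quad\text{(budget)},\qquad\langle F_c-F_{c'},\,c-c'\rangle\le0\quad\text{(law of supply)}.$$

**Definition (Round robin).** Each entrant receives $1/n$. For each pair of entrants, $j$ pays $i$ an amount $T_{ij}=-T_{ji}$ that depends only on their two messages and signals.

A round robin returns all fees to the entrants as a group. When everyone enters, linear prizes are an example: in each pair, the better item takes $1/(n(n-1))$ from the worse.

**Theorem 5 (Revelation principle for learning creators).**

1. *Every mechanism $M$ has an admissible rule with $F_c\in\mathcal L_M(c)$ for all $c$.*
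2. *Take any admissible rule whose domain lies in $\{\|c\|_\infty\le D\}$. There is a round robin with entry fee $(4\kappa+22)D$ such that, for each $c'$ in the domain, $F_{c'}$ is the supply of an NE at $c'$. Moreover, for every cost profile $c$ and every outcome $\mu$,*
$$\langle F^\mu-F_{c'},\,c-c'\rangle\le\mathrm{Reg}_c(\mu).\tag{1}$$
3. *For every mechanism $M$ and bounded set $\mathcal C$ of cost profiles, some round robin $R$ satisfies $\emptyset\ne\mathcal L_R(c)\subseteq\mathcal L_M(c)$ for all $c\in\mathcal C$.*
4. *If $M$ is anonymous and each profile in $\mathcal C$ gives all creators the same cost, there is an anonymous round robin with the following property. At every $c\in\mathcal C$, the average quality distribution of each of its CCEs is also that of a CCE of $M$.*

By part 3, one round robin does at least as well as $M$ in the worst case, simultaneously for all costs in $\mathcal C$ and all objectives that depend on the supply. Designing a mechanism therefore reduces to choosing a rule subject to linear inequalities.

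To apply this, give each item a value $w_i(q)\ge0$, with $w_i(0)=0$ and not all values zero. Examples are $w_i(q)=q$ and $w_i(q)=q^p$. Put
$$W(F)=\langle F,w\rangle,\qquad\mathrm{OPT}(c)=\max\{W(G):G\in\Delta,\ \langle G,c\rangle\le1\}.$$
This first best is what a platform could obtain if it knew the costs, dictated production and reimbursed only expected cost.

**Theorem 6 (The value of a recycled fee).**

1. *For every $w$ and $D>0$ there is a round robin with entry fee $(8\kappa+44)D$ and the following property. If $0\le c_i(q)\le D$ and $w_i(q)\le D\cdot\mathrm{OPT}(c)$ for all $i,q$, then every outcome with total regret at most $\varepsilon\ge0$ satisfies*
$$W(F^\mu)\ge\Big(\frac78-2\sqrt\varepsilon\Big)\mathrm{OPT}(c).$$
2. *Let $Q=\{0,\frac45,1\}$ and $w_i(q)=q$. There are two common cost functions such that every mechanism $M$ has, at one of them, a supply in $\mathcal L_M(c)$ of value at most $\frac{100}{109}\mathrm{OPT}(c)$. If $M$ is anonymous, a CCE has that value.*

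The condition on $w$ in part 1 is automatic if $D\ge1$. It is also automatic if all $w_i$ coincide and $D\ge1/n$. For fixed signals, the fee is thus a constant multiple of the largest cost of one item, whatever the number of creators. By Proposition 4, a fee of at least $D/\Lambda-1$ is needed for any positive guarantee on total quality.

The rule behind part 1 picks a price $p$ per unit of value. Creators supply what they would at price $p$ with probability $9/16$, and what they would at a uniformly random lower price otherwise.

Creators need no knowledge of each other's costs. A creator's payoff is linear in a vector of dimension $O(n|Q|)$ determined by her action. If messages and signals are published, online linear optimisation gives regret $O(T^{-1/2})$ after $T$ rounds (Kalai and Vempala, 2005). We make no claim about the computation per round.

**Example: a designated creator.** The CCE statement in part 2 needs anonymity. Take exact signals and the two costs of Appendix G, and pay creator 1 the amount $1/(2n)$ for positive quality. In every CCE her choice reveals the cost. The platform can then offer each other creator slightly more than $1/n$ for first-best quality, which yields a ratio of at least $1-1/n$.

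## 5 Conclusion

With heterogeneous, noisily evaluated, learning creators, recycled entry fees raise the attainable guarantee from zero to at least 7/8 of the first best. Pairwise contests are all that is needed to use them.

We have not determined the optimal constant for total regret, which lies in $[7/8,\,100/109]$. Our round robins ask for a forecast of the whole market, and it is open how much can be done with short messages. Collusion, false identities and risk aversion are outside the model.

## References

- Anagnostides, I., Bhawalkar, K., Liaw, C., Mehta, A., Paes Leme, R., Teng, Y., Velegkas, G., Zheng, W. (2026). Compensation design. arXiv:2607.14438.
- Anari, N., Goel, G., Nikzad, A. (2014). Mechanism design for crowdsourcing: an optimal $1-1/e$ competitive budget-feasible mechanism for large markets. *FOCS*.
- Banerjee, S., Chen, Y.-C., Sun, Y. (2025). Correlated equilibrium implementation. arXiv:2506.03528.
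- Cai, Y., Candogan, O., Daskalakis, C., Papadimitriou, C. (2016). Zero-sum polymatrix games: a generalization of minmax. *Math. Oper. Res.*
- Fang, D., Noe, T., Strack, P. (2020). Turning up the heat. *J. Polit. Econ.*
- Feldman, M., Lucier, B., Nisan, N. (2016). Correlated and coarse equilibria of single-item auctions. *WINE*.
- Glazer, A., Hassin, R. (1988). Optimal contests. *Economic Inquiry*.
- Glicksberg, I. (1952). A further generalization of the Kakutani fixed point theorem. *Proc. AMS*.
- Golrezaei, N., Hajiaghayi, M., Shin, S. (2026). Optimal contest beyond convexity. arXiv:2604.04844.
- Kalai, A., Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*
- Krauss, E. (1985). A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. *Nonlinear Anal.*
- Lazear, E., Rosen, S. (1981). Rank-order tournaments as optimum labor contracts. *J. Polit. Econ.*
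- Liu, B., Lu, J., Wang, R., Zhang, J. (2018). Optimal prize allocation in contests: the role of negative prizes. *J. Econ. Theory*.
- Martínez-Legaz, J.-E., Svaiter, B. F. (2008). Minimal convex functions bounded below by the duality product. *Proc. AMS*.
- Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*
- Nadav, U., Roughgarden, T. (2010). The limits of smoothness. *WINE*.
- Singer, Y. (2010). Budget feasible mechanisms. *FOCS*.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*
- Varian, H. (1994). A solution to the problem of externalities when agents are well-informed. *Amer. Econ. Rev.*
- Yao, F., Li, C., Nekipelov, D., Wang, H., Xu, H. (2023). How bad is top-$K$ recommendation under competing content creators? *ICML*.
- Zhang, L. (2026). Coarse revenue guarantee in first price auction and beyond. arXiv:2610.24901.
- Zhu, H., Xie, L., Cheung, Y. K. (2025). Entry barriers in content markets. arXiv:2509.01953.

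## A Summary of Related Work

| Source | Mechanisms | Costs | Behaviour | Share of first best |
|---|---|---|---|---|
| Anari et al. (2014) | Truthful, no losses | Heterogeneous, large market | Dominant strategies | $1-1/e$, tight |
| Theorem 3 | Ranking, any fee | Common, convex | CCE | $3/4$, tight |
| Proposition 4 | No fee, noisy signals | Heterogeneous | Worst NE | $0$ |
| Theorem 6 | Recycled fee, noisy signals | Heterogeneous | No total regret | In $[7/8,\,100/109]$ |

## B Proof of Theorem 1

The function $\phi$ is nonnegative and convex with $\phi(0)=\alpha_1$ and $\phi(1)=0$, so it is nonincreasing. It lies below its chord and below the linear interpolation of the $\psi_k$. Since $\sum_k\psi_k=(n+1)/n$,
$$\int_0^1\phi\le\min\Big\{\frac{\alpha_1}2,\ \frac1n\Big(1+\frac1n-\frac{\alpha_1}2\Big)\Big\}\le\frac1n .$$
The map $I(u)=\int_0^1\max\{\phi,u\}$ is continuous and strictly increasing for $u\ge0$. So $u^*$ exists, is unique, and satisfies $u^*\le1/n<\alpha_1$.

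We have $u^*=0$ exactly when $\alpha_1=2/n$ and $\phi$ equals both the chord and the interpolation. This means $\psi_k=2(n-k)/n^2$ for all $k$. These equations determine the prizes recursively, and linear prizes satisfy them. Hence $u^*=0$ if and only if the prizes are linear.

**Lower bound.** Take an $\varepsilon$-CCE with average utility $u$, and let $X$ be the spending of a random creator. Staying out gives $u+\varepsilon\ge0$, and the budget gives $\mathbb EX\le1/n-u$.

Let $y\in(0,c(1))$ not be an atom of $X$, and let $N$ count the creators spending more than $y$. On deviating to $y$, each of those $N$ creators receives $\alpha_N$ and each other creator receives $\alpha_{N+1}$. Averaging the regret inequalities and applying Jensen's inequality,
$$\phi(\Pr[X>y])\le\mathbb E\psi_N\le y+u+\varepsilon .$$
Thus $\Pr[X>y]\ge\Pr[\phi(U)-u-\varepsilon>y]$. This extends to atoms and to $y=0$ by right-continuity, and it is trivial for $y\ge c(1)$.

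So $X$ dominates $(\phi(U)-u-\varepsilon)^+$. Taking means gives $I(u+\varepsilon)\le1/n+\varepsilon$. Hence $u\le u^*$ when $\varepsilon=0$, and $u+\varepsilon\le u^*+o(1)$ as $\varepsilon\to0$.

**Attainment.** Let $0=k_0<\dots<k_m=n$ index the vertices of $\phi$. Divide the creators uniformly at random into groups of sizes $k_l-k_{l-1}$. Everyone in group $l$ enters and spends $(Y_l-u^*)^+$, where $Y_l$ is uniform on $[\psi_{k_l},\psi_{k_{l-1}}]$. Each creator's spending has the law of $(\phi(U)-u^*)^+$, so her utility is $u^*$.

Let $y>0$ with $y+u^*\in[\psi_{k_l},\psi_{k_{l-1}}]$. Almost surely, $N=k_l$ if $Y_l>y+u^*$ and $N=k_{l-1}$ otherwise. Hence $\mathbb E\psi_N=y+u^*$, and by symmetry this is each creator's reward for deviating to $y$. Spending above $\alpha_1-u^*$ gives utility below $u^*$. Spending $0$ gives at most $u^*$, because rewards are monotone. So this outcome is a CCE.

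**The barrier.** If $u^*>0$, an outsider who spends $\alpha_1-u^*$ against this CCE ranks first almost surely and earns $u^*$. Now let $u^*=0$ and take any CCE. The outsider faces at least the rivals that a deviating incumbent faces. Her profit is therefore at most every incumbent's utility, and so at most $u\le0$. ∎

## C Proof of Proposition 2

Fix a creator with learning rate $\eta>0$. Let $v_t(q)$ be the utility that quality $q$ would have given her in round $t$, and let $V_t=\sum_{k\le t}v_k$. She plays $\sigma_{t+1}\propto\sigma_1e^{\eta V_t}$.

Put $\Phi_t=\eta^{-1}\ln\langle\sigma_1,e^{\eta V_t}\rangle$. Jensen's inequality gives $\Phi_t-\Phi_{t-1}\ge\langle\sigma_t,v_t\rangle$. Also
$$\langle\sigma_{t+1},V_t\rangle-\Phi_t=\eta^{-1}\mathrm{KL}(\sigma_{t+1}\|\sigma_1)\ge0 .$$
Since $V_t(q)\le t(\alpha_1-c(q))$,
$$t\big(\alpha_1-\langle\sigma_{t+1},c\rangle\big)\ge\sum_{k\le t}\langle\sigma_k,v_k\rangle .$$
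Take expectations, sum over creators, and write $\bar m_t=\frac1t\sum_{k\le t}m_k$. This gives $n\alpha_1-m_{t+1}\ge1-\bar m_t$. Hence $\bar m_{t+1}\le\bar m_t+(n\alpha_1-1)/(t+1)$, and summing proves the claim. ∎

## D Proof of Theorem 3

Put $L=c(1)$ and $f=c^{-1}$, which is concave and increasing. For linear prizes, $\phi(t)=2(1-t)/n$ and $u^*=0$. Appendix B then shows that their guarantee is at least $\int_0^1f(2t/n)\,dt$.

Concavity gives $f(2t/n)\ge\min\{2t,1\}f(1/n)$, which yields the factor $3/4$. Equality is approached when $f$ is linear up to $1/n$ and nearly flat afterwards. It remains to bound an arbitrary ranking mechanism.

**Bunching an equilibrium.** Restrict spending to a grid $\{0,\eta,\dots,L\}$ and take a symmetric NE of this finite game. Let $u\ge0$ be its utility. Let $X$ be a creator's spending, with distribution function $H$. Then $\mathbb EX\le1/n$, and any message combined with a grid point $x$ earns expected reward at most $u+x$.

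Let $\hat H$ be the least concave majorant of $H$ on $[0,L-\eta]$. It is linear between grid points $0=x_0<\dots<x_m=L-\eta$ at which it equals $H$. Independently of play, draw $Y_l$ uniformly from $(x_{l-1},x_l)$, one draw per block for the whole market.

Fix $\delta\in(0,1)$. Replace every spending $x\in(x_{l-1},x_l]$ by $(1-\delta)Y_l+\delta x$. Keep the spendings $0$ and $L$, the messages and the entry decisions. The weak order is unchanged, so rewards are unchanged.

Let $\hat X$ be the spending obtained with $\delta=0$. Its distribution function is $\hat H$ on $[0,L-\eta]$ and $H$ beyond, so $\mathbb E\hat X\le\mathbb EX$. The new spending is $(1-\delta)\hat X+\delta X$. Every creator therefore earns at least $u$.

**Deviations.** Consider any message and a spending $y\in(x_{l-1},x_l]$. If $(1-\delta)Y_l+\delta x_{l-1}\ge y$, the deviator ranks below all of block $l$. By monotonicity she earns no more than the grid point $x_{l-1}+\eta$ earned in the NE. Otherwise she earns no more than $x_l+\eta$ did.

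The second case has probability at most
$$\frac{y-x_{l-1}}{(1-\delta)(x_l-x_{l-1})}.$$
Her expected reward is thus at most $u+\eta+y/(1-\delta)$. The same bound holds for $y=0$ and for $y>L-\eta$, by comparison with the grid points $0$ and $L$. So the new outcome is an $(\eta+\delta L/(1-\delta))$-CCE.

**Its quality.** Since $\hat H$ is concave, the law of $\hat X$ is a mixture of a point mass at $L$ and uniform laws on intervals $[0,2z]$ with $z\ge0$.

The function $\bar f(z)=\int_0^1f(2zt)\,dt$ is concave and increasing, with $\bar f'(z)=(f(2z)-\bar f(z))/z$. Its tangent $\ell$ at $1/n$ satisfies $\ell\ge\bar f$ and $\ell(2/n)=f(2/n)$. Jensen's inequality gives $\ell(1/n)\le f(1/n)$. As $f-\ell$ is concave and $L\ge2/n$, it follows that $f(L)\le\ell(L)$. Therefore
$$\mathbb Ef(\hat X)\le\ell(\mathbb E\hat X)\le\bar f(1/n).$$
Let $\eta,\delta\to0$ and use the uniform continuity of $f$. ∎

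## E Proof of Proposition 4

We use the usual likelihood-ratio bound for limited liability. Restrict every creator to staying out or entering with quality $0$. This compact continuous game has a mixed NE (Glicksberg, 1952). Its utilities satisfy $v_i\ge0$ and $\sum_iv_i\le1$. Set $\gamma_i=\Lambda(v_i+\xi)$.

Suppose $i$ deviates to quality $q$ and any message $b$. Since $r_i+\xi\ge0$,
$$\mathbb E[r_i+\xi\mid b,q]\le(1+\Lambda q)\,\mathbb E[r_i+\xi\mid b,0]\le(1+\Lambda q)(v_i+\xi).$$
Her utility is at most $v_i$. So the profile is an NE of the unrestricted game. ∎

## F Proof of Theorem 5

We use two standard results.

- **Sion (1958).** Let a function be convex and continuous on a compact convex set, and affine on a finite-dimensional convex set. Then the minimum over the first set and the supremum over the second can be interchanged.
- **Glicksberg (1952).** A game has an NE if its strategy sets are nonempty compact convex sets of probability measures and its payoffs are continuous and affine in each strategy.

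Adding a scalar to $h\in\mathbb R^{n\times Q}$ means adding it to every entry. On pairs in $\Delta\times\mathbb R^{n\times Q}$ we use the symmetric bilinear form
$$S\big((F,g),(G,h)\big)=\langle F,h\rangle+\langle G,g\rangle .$$
To a cost profile $c$ and a supply $F_c$ we attach the pair $z_c=(F_c,\ c-\langle F_c,c\rangle/n)$. Then
$$S(z_c,(G,h))=\langle F_c,h\rangle+\langle G-F_c,c\rangle,\qquad S(z_c,z_{c'})=-\langle F_c-F_{c'},c-c'\rangle.\tag{2}$$

### Part 1

Outcomes form a compact convex set in the weak topology. Let $g_i^\mu(q)$ be the best expected reward of a fixed action of quality $q$ against $\mu$, minus the expected reward of $i$ under $\mu$. This is convex and continuous in $\mu$, and
$$\mathrm{Reg}_c(\mu)=\max_{G\in\Delta}\langle G,g^\mu-c\rangle+\langle F^\mu,c\rangle.\tag{3}$$
Write $y^\mu=(F^\mu,g^\mu)$, and define the nonempty convex set
$$\mathcal P=\{z\in\Delta\times\mathbb R^{n\times Q}:S(y^\mu,z)\ge0\text{ for all }\mu\}.$$

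*Step 1: $S(z,z)\ge0$ on $\mathcal P$.* Let $z=(G,h)\in\mathcal P$. Restrict each creator $i$ to mixed actions with quality law $G_i$, let her maximise her reward, and take an NE $\mu$. Then $F^\mu=G$. Each creator uses best actions conditional on each quality, so $\langle G,g^\mu\rangle=0$. Hence
$$S(z,z)=2\langle G,h\rangle=2S(y^\mu,z)\ge0 .$$

By Zorn's lemma, $\mathcal P$ is contained in a set $\mathcal K$ that is maximal among convex subsets of $\Delta\times\mathbb R^{n\times Q}$ on which $S(z,z)\ge0$. The set $\mathcal K$ does not depend on the costs.

*Step 2: choice of the rule.* Fix $c$. The function $\langle F,h\rangle+\langle G-F,c\rangle$ is affine in $F\in\Delta$ and affine in $(G,h)\in\mathcal K$. It is nonnegative at $F=G$. By Sion's theorem and (2), there is $F_c$ with
$$S(z_c,z)\ge0\quad\text{for all }z\in\mathcal K.\tag{4}$$

*Step 3: the law of supply.* We have $S(z_c,z_c)=0$. Let $z\in\mathcal K$ and $z'=tz_c+(1-t)z$ with $t\in[0,1]$. Then
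$$S(z',z')=2t(1-t)S(z_c,z)+(1-t)^2S(z,z)\ge0 .$$
By maximality, $z_c\in\mathcal K$ for every $c$. Now (4) gives $S(z_c,z_{c'})\ge0$, which is the law of supply by (2).

*Step 4: $F_c\in\mathcal L_M(c)$.* For $z=(G,h)$, put
$$\Psi(\mu,z)=S(y^\mu,z)-S(z_c,z)=\langle F^\mu-F_c,h\rangle+\langle G,g^\mu-c\rangle+\langle F_c,c\rangle .$$
Adding a scalar to $h$ does not change $\Psi$. Choose the scalar so that $\min_\mu S(y^\mu,z)=0$. Then $z\in\mathcal P\subseteq\mathcal K$, and (4) gives $\min_\mu\Psi(\mu,z)\le0$.

This holds for every $z$. By Sion's theorem, a single $\mu$ satisfies $\Psi(\mu,z)\le0$ for all $z$. Since $h$ is unrestricted, $F^\mu=F_c$. Maximising over $G$ and using (3) gives $\mathrm{Reg}_c(\mu)\le0$.

*Step 5: the budget.* Every creator can stay out, so total utility under $\mu$ is nonnegative. Total reward is at most $1$. Hence $\langle F_c,c\rangle\le1$.

### Part 2

Let the message set $Z$ be the closure of the set of pairs $z_c$, for $c$ in the domain. It is compact, and $S\ge0$ on $Z\times Z$ by (2). A message consists of a forecast of the supply and a payment schedule for each creator.

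For $z=(F,g)$ and $z'=(F',g')$ define
$$A_i(z,z')=\frac1{n-1}\sum_{j\ne i}\langle F'_j,g_j\rangle-\frac{S(z,z')}{2n}.$$
Write $a_i=A_i(z,z')$ and $b_i=A_i(z',z)$. Then
$$\Sigma:=\sum_ia_i=\tfrac12\big(\langle F',g\rangle-\langle F,g'\rangle\big)=-\sum_ib_i .$$
Put
$$\tau_{ij}(z,z')=\frac{(n-1)(a_i-b_j)+(a_j-b_i)}{n(n-2)}-\frac{\Sigma}{(n-1)(n-2)} .$$
Swapping $z$ and $z'$ swaps $a$ and $b$ and negates $\Sigma$, so $\tau_{ij}(z,z')=-\tau_{ji}(z',z)$. Summed over $j\ne i$, the first numerator equals $n(n-2)a_i+n\Sigma$. Therefore
$$\sum_{j\ne i}\tau_{ij}(z,z')=A_i(z,z').\tag{5}$$

If entrants $i$ and $j$ send $z^i=(F^i,g^i)$ and $z^j=(F^j,g^j)$, then $j$ pays $i$
$$T_{ij}=\frac{\hat g^{\,j}_i(s_i)-\hat g^{\,i}_j(s_j)}{n-1}+\tau_{ij}(z^i,z^j).$$
Since $T_{ij}=-T_{ji}$, this defines a round robin.

*The fee.* Every schedule has norm at most $\Gamma=2D$. Hence $|a_i|,|b_i|\le2\Gamma$ and $|\Sigma|\le n\Gamma$. It follows that
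$$\sum_{j\neq i}|T_{ij}|\le2\kappa\Gamma+\frac{5n-4}{n-2}\,\Gamma\le(4\kappa+22)D .$$

*The equilibrium.* Write $z_{c'}=(F',g')$. Let $\sigma$ be the profile in which every creator $j$ enters, sends $z_{c'}$, and draws her quality independently from $F'_j$. Suppose $i$ instead sends $z$ and produces $q$. By (5), her expected reward is
$$\frac1n+g'_i(q)-\frac{S(z,z_{c'})}{2n}.$$
Her utility at $c'$ is therefore
$$\frac{1-\langle F',c'\rangle}n-\frac{S(z,z_{c'})}{2n}.$$
This does not depend on $q$. It is largest at $z=z_{c'}$, where the budget condition makes it nonnegative. So $\sigma$ is an NE at $c'$.

*Inequality (1).* Let $\mu$ have marginals $\mu_i$. Extend $T_{ij}$ to independent mixed actions by expectation, with value $0$ if either creator stays out. Let $e$ be the expected fraction of creators who stay out under $\mu$.

Sum the gains, at costs $c$, from deviating from $\mu$ to $\sigma_i$. The transfers realised under $\mu$ cancel, so
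$$e+\sum_{i\ne j}T_{ij}(\sigma_i,\mu_j)+\langle F^\mu-F',c\rangle\le\mathrm{Reg}_c(\mu).$$
Now sum the gains, at costs $c'$, from deviating from $\sigma$ to $\mu_i$:
$$-e+\sum_{i\ne j}T_{ij}(\mu_i,\sigma_j)-\langle F^\mu-F',c'\rangle\le0 .$$
Add the two inequalities. The transfer sums cancel by antisymmetry, which leaves (1).

### Part 3

By (3) and compactness, $\mathcal L_M$ has compact convex values and a closed graph. Take the rule of part 1 on a bounded neighbourhood of $\mathcal C$, and let $R$ be its round robin. For $c\in\mathcal C$, the set $\mathcal L_R(c)$ contains $F_c$.

Let $F\in\mathcal L_R(c)$, and let $d$ be any direction with $d_i(0)=0$. For small $t>0$, inequality (1) with $c'=c+td$ gives $\langle F,d\rangle\ge\langle F_{c+td},d\rangle$. As $t\downarrow0$, the limit points of $F_{c+td}$ lie in $\mathcal L_M(c)$. So
$$\langle F,d\rangle\ge\min_{G\in\mathcal L_M(c)}\langle G,d\rangle .$$
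Adding a constant to any $d_i$ changes both sides equally, so this holds for all $d$. No hyperplane separates $F$ from $\mathcal L_M(c)$. Hence $F\in\mathcal L_M(c)$.

### Part 4

Let $M$ be anonymous, let the cost be common, and suppose $\mathrm{Reg}_c(\mu)\le0$. Permute the creators uniformly at random. The gain from any fixed deviation becomes the average of the $n$ original gains, which is at most $\mathrm{Reg}_c(\mu)/n$. The result is a CCE with the same average quality distribution. So the average quality distributions of CCEs are exactly the averages of the supplies in $\mathcal L_M(c)$.

On common costs, replace each component of $F_c$ by the average of its components. The rule remains admissible. All its messages are symmetric, so $T_{ij}$ does not depend on the names $i,j$, and the round robin is anonymous. Now repeat the proof of part 3 with average distributions and with directions $d$ common to all creators. ∎

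## G Proof of Theorem 6

### Part 1

**The rule.** Let $c\ge0$ and $\bar W=\max_\Delta W>0$. For $v\in[0,\bar W]$, put
$$C(v)=\min\{\langle G,c\rangle:G\in\Delta,\ W(G)=v\}.$$
This function is convex, piecewise linear and nondecreasing, with $C(0)=0$. Let $G(v)$ be a piecewise affine choice of minimiser, and let $\gamma(v)\ge0$ be the slope of $C$.

Consider the pairs $(v,p)$ with $p\ge0$ for which $v$ maximises $pv-C(v)$. They form a connected staircase that starts at $(0,0)$ and ends in a vertical ray at $v=\bar W$. By continuity, it contains a point $(v^*,p)$ with
$$\frac{pv^*}7+\frac{C(v^*)}2=1 .$$
Here $p>0$, since $C(v^*)\le pv^*$.

With probability $9/16$ let $V=v^*$. Otherwise let $V$ maximise $Upv-C(v)$, where the maximiser is almost surely unique. Define $F_c=\mathbb E\,G(V)$.

Write $\chi(v)=\mathbf 1[v<v^*]$. For almost every $v$, this equals $1$ if $\gamma<p$ and $0$ if $\gamma>p$. Define
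$$x=\frac9{16}\chi+\frac7{16}\frac{(p-\gamma)^+}p=\chi\Big(1-\frac{7\gamma}{16p}\Big),\qquad\pi=\frac9{16}p\chi-\frac7{16}(p-\gamma)^+=\chi\Big(\frac p8+\frac{7\gamma}{16}\Big).\tag{6}$$
Then $x(v)=\Pr[V>v]$ almost everywhere. Integrating over $[0,\bar W]$,
$$W(F_c)=\int x,\qquad\langle F_c,c\rangle=\int\gamma x,\qquad\int\pi=\frac78 .$$

**Value.** By (6), $px=\pi+\frac78\chi(p-\gamma)$. Also $pv^*-C(v^*)\ge p\,\mathrm{OPT}(c)-1$, by the choice of $v^*$. Hence
$$p\,W(F_c)=\tfrac78\big(1+pv^*-C(v^*)\big)\ge\tfrac78\,p\,\mathrm{OPT}(c).$$

**Budget.** By (6),
$$\frac87\pi-\gamma x=\frac{7\chi}{16p}\Big(\gamma-\frac{4p}7\Big)^2\ge0 .$$
Integrating gives $\langle F_c,c\rangle\le1$.

**Law of supply.** Take two cost profiles $c^0,c^1$, and mark their quantities with subscripts $0$ and $1$. Put $b=\ln(p_1/p_0)$. We claim that for almost every $v$,
$$(x_1-x_0)(\gamma_1-\gamma_0)\le b\,(\pi_1-\pi_0).\tag{7}$$

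Fix $v$ and put $a=\gamma_1-\gamma_0$. The claim is trivial if $a=b=0$. Otherwise set
$$\gamma_t=\gamma_0+ta,\qquad p_t=p_0e^{tb},\qquad d(t)=p_t-\gamma_t .$$
The function $d$ is convex and has at most two zeros. For $0<t<1$ let $\chi_t=\mathbf 1[d(t)>0]$, and define $x_t$ and $\pi_t$ by (6). It suffices to show that
$$f(t):=b\pi_t-ax_t=\frac9{16}\chi_t\,d'(t)-\frac7{16}\,d(t)^+\Big(\frac a{p_t}+b\Big)$$
is nondecreasing on $[0,1]$.

Where $d<0$ we have $f=0$. Where $d>0$,
$$16f'(t)=2p_tb^2+7\Big(1-\frac{\gamma_t}{p_t}\Big)ab+\frac{7a^2}{p_t}\ge0,$$
because $0\le1-\gamma_t/p_t\le1$ and $7^2\le4\cdot2\cdot7$.

It remains to check the zeros of $d$, including any at the endpoints. The second term of $f$ is continuous. In the first term, $\chi_td'(t)$ is a subgradient of the convex function $d^+$, so it can only jump upwards. This proves (7).

By the definition of $C$, we have $\langle F_{c^k},c^l\rangle\ge\int\gamma_lx_k$, with equality when $k=l$. Integrating (7) gives
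$$\langle F_{c^1}-F_{c^0},\,c^1-c^0\rangle\le\int(x_1-x_0)(\gamma_1-\gamma_0)\le b\Big(\frac78-\frac78\Big)=0 .$$
So the rule is admissible.

**From the rule to learning.** Apply Theorem 5(2) to this rule on the profiles with entries in $[0,2D]$. The fee is $(8\kappa+44)D$.

Let $c$ satisfy the hypotheses, write $O=\mathrm{OPT}(c)$, and fix $\delta\in(0,1]$. The profile $c'=c+\delta w/O$ lies in the domain. An optimal supply for $c$ costs at most $1+\delta$ under $c'$. Mixing it with zero quality shows that $\mathrm{OPT}(c')\ge O/(1+\delta)$.

Inequality (1) now reads $\frac\delta O\big(W(F_{c'})-W(F^\mu)\big)\le\varepsilon$. Hence
$$\frac{W(F^\mu)}O\ge\frac7{8(1+\delta)}-\frac\varepsilon\delta\ge\frac78-\delta-\frac\varepsilon\delta .$$
Take $\delta=\sqrt\varepsilon$ if $0<\varepsilon\le1$, and let $\delta\downarrow0$ if $\varepsilon=0$. For $\varepsilon>1$ the claim is trivial.

### Part 2

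Use the common costs
$$c(\tfrac45)=\frac1n,\quad c(1)=\frac{13}{8n}\qquad\text{and}\qquad c'(\tfrac45)=0,\quad c'(1)=\frac1n .$$
Then $\mathrm{OPT}(c)=4n/5$ and $\mathrm{OPT}(c')=n$.

Take the rule of Theorem 5(1). Under $F_c$, let $x_1$ be the average probability of quality at least $4/5$, and $x_2$ that of quality $1$. Define $y_1,y_2$ in the same way for $F_{c'}$. The two ratios to the first best are
$$\rho=x_1+\frac{x_2}4,\qquad\rho'=\frac{4y_1+y_2}5 .$$
The budget gives $x_1+\frac58x_2\le1$. The law of supply gives $(x_1-y_1)-\frac38(x_2-y_2)\le0$. Therefore
$$64\rho+45\rho'=24\Big[(x_1-y_1)-\tfrac38(x_2-y_2)\Big]+40\Big(x_1+\tfrac58x_2\Big)+60y_1\le100 .$$
So $\min\{\rho,\rho'\}\le100/109$. If the mechanism is anonymous, the random permutation in the proof of Theorem 5(4) gives a CCE with the same value. ∎
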